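# Phantom breaks in functional linear models: the detection limit for monitoring with principal component scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider procedures that monitor a fully functional regression through a fixed number of principal component scores, with eigenfunctions estimated from the calibration sample of size $m$. This compression can make a stable model nearly indistinguishable from one with a break. Suppose the discarded eigenvalues, divided by the last retained one, are bounded by $s_1\ge s_2\ge\dots$, and let $\delta$ solve $m\delta=1/\delta+\sum_k s_k/(1-s_k+\delta)$. For small $\delta$, the smallest uniformly detectable change, standardized and measured on the estimated principal subspaces, has exact order $\delta$. The lower bound holds for every rule that sees only the scores and for every finite horizon. It uses independent Gaussian data and a change within the first $\delta^{-2}$ monitoring steps. The matching rule is tuned with $\delta$ and needs no spectral gap. It covers dependent data satisfying a Bernstein inequality, and relatively bounded changes within the first $m$ steps. In this sense the calibration scores are worth $\delta^{-2}$ observations, which can be far fewer than $m$.

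## 1 Introduction

Consider curves on $[0,1]$ that arrive one pair at a time and obey
$$Y_k=\Psi_kX_k+\varepsilon_k,\qquad k\in\mathbb N,\tag{1.1}$$
with Hilbert–Schmidt operators $\Psi_k$. The first $m$ pairs form a calibration sample and share one operator $\Psi$. The task is to decide sequentially between
$$H_0:\ \Psi_k=\Psi\text{ for all }k\qquad\text{and}\qquad H_A:\ \Psi_k=\Psi+\Delta\,1\{k\ge m+k^*\}\text{ for some }k^*\ge1,\ \Delta\ne0 .$$

Aue, Hörmann, Horváth, and Hušková (2014) treated this problem in the framework of Chu, Stinchcombe, and White (1996). They estimate $p$ predictor and $q$ response eigenfunctions from the calibration sample and replace every curve by its scores. They then compare least squares estimators from the calibration and monitoring periods. Their key finding is that both estimators inherit the same bias from the estimated eigenfunctions, so that it cancels. For a fixed model with separated leading eigenvalues, the remaining calibration error is of order $m^{-1/2}$.

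We ask how far this conclusion can be pushed, by their detector or by any other built on the same scores. The obstacle is that the calibration curves have chosen the directions of projection, while later curves have not. The calibration scores are therefore stretched, and the fitted relationship shifts at time $m+1$ although the model is stable. We call this a *phantom break*.

Our main result is that the joint law of all scores under a phantom break can be close, in total variation, to their law under a real change of $\Psi$. No choice of detector, threshold or resampling scheme can then separate the two. We obtain the resulting detection limit for an arbitrary envelope of the discarded eigenvalues. Under a concentration assumption that allows dependence, we also give a rule that attains the limit up to constants. For example, when $d$ discarded eigenvalues may lie arbitrarily close to the last retained one and $d/m$ is small, the limit is $(d/m)^{1/2}$.

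Related procedures were developed by Horváth and Reeder (2012), Centofanti et al. (2021), and Forcina, Lepore, and Paynabar (2026). Eigenvalue separation has been relaxed for estimation by Hörmann and Kidziński (2015) and Reimherr (2015), and for retrospective change-point tests by Torgovitski (2015). A Gaussian autoregression in Section 4 shows that it cannot be dropped from the null limit theorem of Aue et al. (2014).

That in-sample and out-of-sample scores differ in scale is known from high-dimensional statistics; see Lee, Zou, and Wright (2010), Abrahamsen and Hansen (2011), and Jung (2022). These papers are the closest to ours. They compute the scale factor and correct it using more than the retained scores. Spectral sums of the kind that define $\delta$ occur in the perturbation bounds of Reiß and Wahl (2020) and Jirak and Wahl (2023). To our knowledge, the lower bound for all score-based rules and the resulting minimax rate are new.

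Section 2 gives the assumptions and compares calibration scores with later ones. Section 3 states the lower and upper bounds, and Section 4 contains examples. Results on functional principal components are developed in Section 5, and the proofs are completed in Section 6.

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2=L^2[0,1]$, $\|\cdot\|$ for its norm and for operator norms, and $|\cdot|$ for the Euclidean norm. A prime denotes a transpose or adjoint, and $d_{TV}$ is total variation distance. The relation $a\lesssim b$ means $a\le cb$, with $c$ depending at most on $p$, $q$, the constant $K$ below and a prescribed probability $\alpha$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Scores in dependent functional linear models

Put $Y_k^0=\Psi X_k+\varepsilon_k$. Let $C$ and $D$ be the covariance operators of $X_k$ and $Y^0_k$, with eigenpairs $(\lambda_i,v_i)$ and $(\tau_j,w_j)$ in decreasing order.

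**Assumption 2.1.** *The sequence $((X_k,\varepsilon_k)\colon k\in\mathbb Z)$ is stationary, centered and square integrable, and $X_k$ is independent of $\varepsilon_k$. There is $K\ge2$ such that every process $U_k=\langle X_k,f\rangle+\langle\varepsilon_k,g\rangle$ with $E[U_0^2]=1$ satisfies*
$$P\Big(\Big|\sum_{k=1}^n(U_k^2-1)\Big|>K(\sqrt{nx}+x)\Big)\le2e^{-x},\qquad n\in\mathbb N,\ x>0.\tag{2.1}$$

A jointly Gaussian sequence satisfies (2.1) if $\sum_{h\in\mathbb Z}|E[U_0U_h]|\le K/2$ for all such $U$. Indeed, the covariance matrix of $(U_1,\dots,U_n)$ then has eigenvalues at most $K/2$, and Lemma 1 of Laurent and Massart (2000) applies. For independent Gaussian pairs one can take $K=2$.

**Assumption 2.2.** *We have $\lambda_p>0$ and $\tau_q>0$. For a given summable sequence $1\ge s_1\ge s_2\ge\dots\ge0$,*
$$\lambda_{p+k}\le s_k\lambda_p\qquad\text{and}\qquad\tau_{q+k}\le s_k\tau_q,\qquad k\in\mathbb N .$$

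Ties are allowed, and the retained eigenvalues may have arbitrary ratios. Let $\delta=\delta_m(s)$ be the unique positive solution of
$$m\delta=\frac1\delta+\sum_{k=1}^\infty\frac{s_k}{1-s_k+\delta}.\tag{2.2}$$
Note that $\delta\ge m^{-1/2}$.

Let $(\hat\lambda_i,\hat v_i)$ and $(\hat\tau_j,\hat w_j)$ be the eigenpairs of
$$\hat C=\frac1m\sum_{k=1}^mX_k\otimes X_k\qquad\text{and}\qquad\hat D=\frac1m\sum_{k=1}^mY_k\otimes Y_k .$$
The signs of the eigenfunctions are chosen by independent fair coins, which has no effect on a sign-invariant detector. The scores are
$$\hat{\boldsymbol\xi}_k=(\langle X_k,\hat v_i\rangle)_{i\le p},\qquad\hat{\boldsymbol\zeta}_k=(\langle Y_k,\hat w_j\rangle)_{j\le q},\qquad k\in\mathbb N.\tag{2.3}$$

Replacing the eigenfunctions by $\tilde v_i=\hat\lambda_i^{-1/2}\hat v_i$ and $\tilde w_j=\hat\tau_j^{-1/2}\hat w_j$ gives standardized scores $\tilde{\boldsymbol\xi}_k$ and $\tilde{\boldsymbol\zeta}_k$, which we stack into $\mathbf t_k\in\mathbb R^{p+q}$. Let $M$ be the covariance matrix, given the $\tilde v_i$ and $\tilde w_j$, of the standardized scores of an independent copy of $(X_0,Y_0^0)$.

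**Theorem 2.1.** *Let $\alpha\in(0,1)$. There is $\delta_0=\delta_0(p,q,K,\alpha)>0$ with the following property. If Assumptions 2.1 and 2.2 hold and $\delta\le\delta_0$, then under $H_0$, with probability at least $1-\alpha$, we have $\hat\lambda_p\hat\tau_q>0$ and*
$$\Big\|\frac1m\sum_{k=1}^m\mathbf t_k\mathbf t_k'-M\Big\|\lesssim\delta,\qquad\sup_{\ell\ge1}\frac1{m+\ell}\Big\|\sum_{k=m+1}^{m+\ell}(\mathbf t_k\mathbf t_k'-M)\Big\|\lesssim\delta .$$

A phantom break thus has size at most of order $\delta$. We show next that this order occurs and that the scores do not allow it to be removed.

## 3 Functional monitoring from scores

A stopping rule $T$ with values in $\mathbb N\cup\{\infty\}$ is *score-based* if the event $\{T\le\ell\}$ is determined by the scores (2.3) with $k\le m+\ell$ and by independent randomization. The rule may depend on $m$, $s$ and $K$. It may use the retained sample eigenvalues, the residuals of the score regression and long-run covariance estimators built from them, since all of these are functions of the scores. The open-end and closed-end procedures of Aue et al. (2014) are of this kind.

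The size of a change on subspaces $\mathcal V,\mathcal W\subset L^2$ is
$$\kappa(\mathcal V,\mathcal W)=\sup_{v\in\mathcal V,\,w\in\mathcal W}\frac{|\langle\Delta Cv,w\rangle|}{\langle Cv,v\rangle^{1/2}\langle Dw,w\rangle^{1/2}},$$
with $0/0=0$. Write $\kappa$ for its value on the spans of $v_1,\dots,v_p$ and $w_1,\dots,w_q$. This is the operator norm of the change in the $q\times p$ matrix of standardized regression coefficients. Write $\hat\kappa$ for its value on the corresponding sample spans. Without a spectral gap these spans need not be close to the population ones, and $\hat\kappa$ is the size of the change in the directions actually monitored.

**Assumption 3.1.** *Under $H_A$ we have $k^*\le m$ and $\Delta C\Delta'\le K^2D$.*

The lower bound is our main result.

**Theorem 3.1.** *Let $\alpha\in(0,1)$. There is $c=c(p,q,\alpha)>0$ with the following property. Suppose that $m>p+q$, $\delta\le1/8$ and $1\le k^*\le\delta^{-2}$. For every score-based rule $T$ and every $n\in\mathbb N$, there are a model $P_0$ obeying $H_0$ and a model $P_1$ obeying $H_A$ with this $k^*$, such that*
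$$P_1(T\le n)\le P_0(T\le n)+\alpha,\qquad\kappa\ge c\delta,\qquad P_1(\hat\kappa\ge c\delta)\ge1-\alpha .$$
*In both models the pairs $(X_k,\varepsilon_k)$ are independent and Gaussian of finite rank, Assumptions 2.1, 2.2 and 3.1 hold with $K=2$, and*
$$\lambda_1>\dots>\lambda_{p+1},\qquad\tau_1>\dots>\tau_{q+1}.$$
*Under $P_1$, each of these eigenvalues is at most half of its predecessor.*

The two models may depend on $m$ and $n$, but $c$ does not. Both satisfy Assumptions 2.1–2.5 of Aue et al. (2014). The last sentence of the theorem rules out adaptation: a rule that controls false alarms over the whole class loses power even in models with wide spectral gaps.

If $\delta>1/8$ and $m\ge64$, the theorem can be applied to a smaller multiple of $s$ for which $\delta=1/8$. Changes of a fixed size at $k^*=1$ are then undetectable.

For the upper bound, let $\Gamma_{n,N}=\sum_{k=n+1}^N\tilde{\boldsymbol\zeta}_k\tilde{\boldsymbol\xi}_k'$ and define
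$$T^\circ=\inf\Big\{\ell\ge1\colon\Big\|\Gamma_{m,m+\ell}-\frac\ell m\Gamma_{0,m}\Big\|>c_0\delta(m+\ell)\Big\},$$
with $T^\circ=\infty$ if $\hat\lambda_p\hat\tau_q=0$. The boundary is the customary $\sqrt m(1+\ell/m)$, raised by a factor of order $\sqrt m\,\delta$.

**Theorem 3.2.** *Let $\alpha\in(0,1)$. There are $c_0,\delta_0>0$, depending only on $p,q,K,\alpha$, such that Assumptions 2.1, 2.2 and 3.1 together with $\delta\le\delta_0$ imply*
$$P(T^\circ<\infty)\le\alpha\quad\text{under }H_0,\qquad P(T^\circ>2m,\ \hat\kappa\ge13c_0\delta)\le\alpha\quad\text{under }H_A .$$

To combine the two results, consider all models satisfying the three assumptions with given $s$ and $K$. Call $\rho$ *detectable* if there are a score-based rule $T$ and a finite $n$ such that $P(T<\infty)\le\alpha$ under every null and $P(T>n,\hat\kappa\ge\rho)\le\alpha$ under every alternative. If the first requirement holds, Theorem 3.1 gives $P_1(T>n,\hat\kappa\ge c\delta)\ge1-3\alpha$. Together with Theorem 3.2, this proves the following.

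**Corollary 3.1.** *If $\alpha<1/4$, $m>p+q$ and $\delta\le\min\{\delta_0,1/8\}$, then*
$$\inf\{\rho\colon\rho\text{ is detectable}\}\asymp\delta_m(s).$$

## 4 Examples

### 4.1 Eigenvalue envelopes

By (2.2), the detection limit is of order $m^{-1/2}$ if and only if
$$\sum_{k\ge1}\frac{s_k}{1-s_k+m^{-1/2}}=O(\sqrt m).$$

*A fixed envelope.* Dominated convergence gives $m\delta^2\to1+\#\{k\colon s_k=1\}$. With a fixed gap we recover the scale found by Aue et al. (2014).

*A plateau.* Let $s_k=1-g$ for $k\le d$ and $s_k=0$ otherwise, where $0\le g\le1/2$. Then
$$\delta\asymp\frac1{\sqrt m}+\min\Big\{\frac d{mg},\sqrt{\frac dm}\Big\}.$$
Gaps below $(d/m)^{1/2}$ are no better than exact ties. The effective calibration size $\delta^{-2}$ is then of order $m/d$.

*Short correlation within a curve.* Let $s_k=1/(1+k^2/b^2)$ with $1\le b\le m$. This is the shape of an Ornstein–Uhlenbeck spectrum with correlation length of order $1/b$. The terms of (2.2) equal $1/\{\delta+(1+\delta)k^2/b^2\}$, $k\ge0$, so $m\delta\asymp1/\delta+b/\sqrt\delta$ and
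$$\delta\asymp\max\{m^{-1/2},(b/m)^{2/3}\}.$$
The parametric rate is lost as soon as $b/m^{1/4}\to\infty$.

### 4.2 A functional autoregression with tied eigenvalues

Phantom breaks also occur in a single model that does not vary with $m$. Let $e_k$ be independent standard normal vectors in a $d$-dimensional subspace of $L^2$. For $0<\rho<1$, consider the stationary solution of
$$Y_k=\rho X_k+\sqrt{1-\rho^2}\,e_k,\qquad X_k=Y_{k-1}.\tag{4.1}$$
Take $p=q=1$, with signs such that $\langle\hat v_1,\hat w_1\rangle\ge0$. Let $\hat\beta_m$ and $\tilde\beta_m$ be the least squares slopes of the scores over $1,\dots,m$ and over $m+1,\dots,2m$. A GOE matrix is a symmetric matrix with otherwise independent centered normal entries, of variance $2$ on the diagonal and $1$ off it.

**Proposition 4.1.** *In model (4.1), as $m\to\infty$,*
$$\sqrt{\frac m{1-\rho^2}}\,(\hat\beta_m-\tilde\beta_m)\xrightarrow{\mathcal D}\frac{\rho\mu_d+\sqrt2\,N}{\sqrt{1+\rho^2}},$$
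*where $\mu_d$ is the largest eigenvalue of a $d\times d$ GOE matrix and $N$ is an independent standard normal variable.*

With consistent normalizers, the procedure of Aue et al. (2014) asymptotically compares the square of the left side with a constant at lag $\ell=m$. That constant does not depend on $d$. Since $\mu_d$ is at least the largest diagonal entry, it diverges in probability as $d\to\infty$. Hence, for horizons of at least $m$, the lower limit of the false alarm probability can be made arbitrarily close to one. Their eigenvalue separation assumption therefore cannot be dropped.

### 4.3 Conclusions

For small $\delta$, and in the sense of Corollary 3.1, the calibration scores are worth $\delta^{-2}$ observations. The explained variance gives no warning of this loss. For $q\ge2$ it can be arbitrarily close to one in the models of Theorem 3.1.

The lower bound does not cover rules that use the discarded components or eigenvalues, or that estimate the eigenfunctions from separate data. It shows that some information of this kind is needed to do better. Its alternatives also move one coefficient outside the monitored block, as $H_A$ permits. The upper bound requires (2.1), which is stronger than a finite moment condition.

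## 5 Functional principal components without a spectral gap

Lemmas 5.1–5.3 serve the upper bounds and use Assumptions 2.1, 2.2 and 3.1. Lemmas 5.4 and 5.5 serve the lower bound.

For $\phi=(f,g)\in L^2\times L^2$, put $U_k(\phi)=\langle X_k,f\rangle+\langle\varepsilon_k,g\rangle$ and $\sigma^2(\phi)=E[U_0^2(\phi)]$. For an interval $I$ of integers, let
$$\mathcal Z_I(\phi,\psi)=\sum_{k\in I}\big\{U_k(\phi)U_k(\psi)-E[U_0(\phi)U_0(\psi)]\big\}.$$
Random arguments are substituted after the expectation is taken. We start with a maximal form of (2.1); see Kevei and Mason (2011) for results of this type.

**Lemma 5.1.** *If $\sigma(\phi)=1$ and $x\ge1$, then with probability at least $1-8e^{-x}$,*
$$\max_{\ell\le n}|\mathcal Z_{(0,\ell]}(\phi,\phi)|\lesssim\sqrt{nx}+x .$$

*Proof.* We may take $n$ to be a power of two. Let $h\ge0$ be the smallest integer with $4^hx\ge n$. For $i=0,\dots,h$, apply (2.1) with $x+i$ to each of the $2^i$ dyadic blocks of length $n2^{-i}$. The total failure probability is at most $8e^{-x}$.

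An initial segment ending at a multiple of $n2^{-h}$ uses at most one block per level. Its sum is therefore bounded in absolute value by
$$K\sum_{i\le h}\Big(\sqrt{n2^{-i}(x+i)}+x+i\Big)\lesssim\sqrt{nx}+2^hx\lesssim\sqrt{nx}+x .$$
The summands are at least $-1$, so passing to intermediate endpoints costs at most $n2^{-h}\le\sqrt{nx}$. □

The variables $\langle X_k,v\rangle$, $\langle Y_k^0,w\rangle$ and $\langle\Delta X_k,w\rangle$ correspond to the pairs $(v,0)$, $(\Psi'w,w)$ and $(\Delta'w,0)$, where $\Delta=0$ under $H_0$. For $j\ge0$, let $\mathcal L_j$ be the span of these pairs over $v=v_i$, $i<p+2^j$, and $w=w_i$, $i<q+2^j$. Then $\dim\mathcal L_j\le d_02^j$ with $d_0=p+2q$.

Call $\phi$ *$a$-regular* if $\phi=\sum_{j\ge0}\phi_j$ in $L^2\times L^2$, with
$$\phi_j\in\mathcal L_j,\qquad\sup_j\sigma(\phi_0+\dots+\phi_j)\le1,\qquad\sum_j2^{j/2}\sigma(\phi_j)\le a .$$

**Lemma 5.2.** *Let $n_0\in\mathbb Z$, $n\in\mathbb N$ and $x\ge1$. With probability at least $1-16e^{-x}$,*
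$$|\mathcal Z_{(n_0,n_0+\ell]}(\phi,\psi)|\lesssim a\sqrt{nx}+a^2x$$
*simultaneously for all $\ell\le n$, all $a>0$ and all $a$-regular $\phi,\psi$.*

*Proof.* The $\sigma$-unit sphere of $\mathcal L_j$, modulo null vectors, has a $1/4$-net with at most $9^{d_02^j}$ points. Apply Lemma 5.1 with $(3d_0+1)2^jx$ at each point, and sum over $j$. With the stated probability, for all $j$ and all intervals $I$ in question,
$$|\mathcal Z_I(\phi,\psi)|\lesssim\big(\sqrt{2^jnx}+2^jx\big)\sigma(\phi)\sigma(\psi),\qquad\phi,\psi\in\mathcal L_j.\tag{5.1}$$

Split an $a$-regular $\phi$ as $\phi^h+\phi^t$, where $\phi^h$ collects the terms with $2^jx\le n$. Do the same for $\psi$. By (5.1),
$$|\mathcal Z_I(\phi^h,\psi^h)|\le\sum_{j\colon2^jx\le n}\Big\{\Big|\mathcal Z_I\Big(\phi_j,\sum_{i\le j}\psi_i\Big)\Big|+\Big|\mathcal Z_I\Big(\sum_{i<j}\phi_i,\psi_j\Big)\Big|\Big\}\lesssim a\sqrt{nx}.$$

For the remaining terms, use the continuous seminorm given by
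$$|\phi|_*^2=n\sigma^2(\phi)+\sum_{k=n_0+1}^{n_0+n}U_k^2(\phi),$$
which satisfies $|\mathcal Z_I(\phi,\psi)|\le|\phi|_*|\psi|_*$. By (5.1), $|\phi^h|_*\lesssim\sqrt n$, and $|\phi_j|_*\lesssim\sqrt{2^jx}\,\sigma(\phi_j)$ when $2^jx>n$. Thus $|\phi^t|_*\lesssim a\sqrt x$. The same bounds hold for $\psi$, and the claim follows. □

**Lemma 5.3.** *Fix $x\ge1$, depending only on $\alpha$, and let $\delta$ be sufficiently small. Almost surely on the event of Lemma 5.2 with $(n_0,n)=(0,m)$, we have $\hat\lambda_p\hat\tau_q>0$ and the following holds. Let $v$ be a multiple of some $\hat v_i$, $i\le p$, and $w$ a multiple of some $\hat w_j$, $j\le q$, with $\langle Cv,v\rangle=\langle Dw,w\rangle=1$. Then $(v,0)$, $(\Psi'w,w)$ and $K^{-1}(\Delta'w,0)$ are $a$-regular with $a\lesssim\sqrt m\,\delta$.*

*Proof.* We treat $w$; the argument for $v$ is the same. Lemma 5.2 on $\mathcal L_0$ and the min-max principle give $\hat\tau_q\ge(1-e)\tau_q$ with $e\lesssim m^{-1/2}\le\delta$. In particular $\hat\tau_q>0$, so $w$ lies almost surely in the closed span of the $w_i$ with $\tau_i>0$.

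Put
$$x_k=\tau_{q+k}^{1/2}\langle w,w_{q+k}\rangle,\qquad A_k=\frac{s_k}{1-s_k+\delta},\qquad k\ge1,$$
and omit terms with $s_k=0$, for which $x_k=0$. Then $\sum_kx_k^2\le1$ and $\sum_kx_k^2/s_k\le\tau_q\|w\|^2<\infty$. Expand $w$ into its first $q$ coordinates and the subsequent dyadic blocks. This shows that $(\Psi'w,w)$ is $a$-regular with
$$a=1+\sum_{i\ge1}2^{i/2}\Big(\sum_{2^{i-1}\le k<2^i}x_k^2\Big)^{1/2}.$$
So is $K^{-1}(\Delta'w,0)$, by Assumption 3.1. So is $(\Psi'u,u)$, where $u$ is the part of $w$ orthogonal to $w_1,\dots,w_q$. The $A_k$ are nonincreasing, and the Cauchy–Schwarz inequality and (2.2) yield
$$(a-1)^2\le\sum_{i\ge1}2^iA_{2^{i-1}}\sum_k\frac{x_k^2}{A_k}\le4m\delta\sum_k\frac{x_k^2}{A_k}<\infty.\tag{5.2}$$

Let $\nu=a/\sqrt m$. The eigenvalue equation and Lemma 5.2 give
$$(1-e)\sum_k\frac{x_k^2}{s_k}-\sum_kx_k^2\le\hat\tau_j\|u\|^2-\langle Dw,u\rangle=\langle(\hat D-D)w,u\rangle\lesssim\nu+\nu^2 .$$
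Since $1/A_k=(1+\delta)/s_k-1$, it follows that $\sum_kx_k^2/A_k\lesssim\delta+\nu+\nu^2$. Inserting this into (5.2) gives $\nu^2\lesssim\delta^2+\delta\nu+\delta\nu^2$. For small $\delta$ the last term is absorbed on the left, and $\nu\lesssim\delta$. □

For the lower bound we need a family of spectra along which the phantom break grows smoothly. Let $0<\delta\le1/8$, and let
$$a_1,\dots,a_d\in(0,1/\delta],\qquad\sum_{k=1}^da_k=\frac{m\delta}4,\qquad A=\operatorname{diag}(a_1,\dots,a_d).\tag{5.3}$$
Relation (2.2) is not used in Lemma 5.4 or Lemma 6.2. For $\theta>0$, put
$$D_\theta=\operatorname{diag}\Big(1,\frac{\theta a_1}{1+\theta a_1},\dots,\frac{\theta a_d}{1+\theta a_d}\Big).$$

Let $G$ be an $m\times(d+1)$ standard normal matrix with columns indexed by $0,\dots,d$, and let $S=G'G/m$. Let $\hat w$ be a leading unit eigenvector of $D_\theta^{1/2}SD_\theta^{1/2}$, with $\hat w_0\ge0$. Its in-sample variance, out-of-sample variance and overlap with the leading population direction are
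$$z=\hat w'D_\theta^{1/2}SD_\theta^{1/2}\hat w,\qquad\bar z=\hat w'D_\theta\hat w,\qquad\omega=\hat w_0 .$$
Put $F=\log(z/\bar z)$. Dots denote derivatives in $\theta$ with $S$ fixed. The eigenvalue equation below is familiar from spiked models; see Paul (2007) and Nadler (2008), who also exploits analytic dependence on the noise level.

**Lemma 5.4.** *Let $\alpha\in(0,1)$, and let $m\delta^2$ exceed a constant depending on $\alpha$. There are $\theta_1=\theta_1(\alpha)\in(0,1)$ and an event $\Omega$, determined by $S$, with $P(\Omega)\ge1-\alpha$, on which $|S_{00}-1|\lesssim m^{-1/2}$ and, for $0<\theta\le\theta_1$,*
$$z,\bar z\in[\tfrac12,2],\qquad\omega\in[\tfrac12,1],\qquad z-S_{00}\asymp\theta\delta,\qquad|F|\lesssim\theta\delta+m^{-1/2},$$
$$\dot F\asymp\delta,\qquad|\ddot F|+|\dot z|+|\dot{\bar z}|\lesssim\delta,\qquad|\dot\omega|\lesssim1 .$$

*Proof.* Let $S_\perp$ be the lower right $d\times d$ block of $S$. Put
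$$\beta=A^{1/2}(S_{10},\dots,S_{d0})',\qquad W=A^{1/2}(S_\perp-I)A^{1/2}.$$
Given column $0$ of $G$, the variable $|\beta|^2/S_{00}$ is a weighted sum of chi-square variables with mean $\delta/4$ and variance $2m^{-2}\sum_ka_k^2\le1/(2m)$.

The matrix $W$ is the error of the sample covariance of $m$ independent $N(0,A)$ vectors. By Theorem 4 of Koltchinskii and Lounici (2017), $E\|W\|$ is at most an absolute constant times $(\|A\|\operatorname{tr}A/m)^{1/2}+\operatorname{tr}A/m$, and this quantity is at most $1$. For large $m\delta^2$, the inequalities of Chebyshev and Markov therefore give an event $\Omega$ of probability at least $1-\alpha$ on which
$$|S_{00}-1|\lesssim m^{-1/2},\qquad|S_{00}-1|\le\delta,\qquad\delta/8\le|\beta|^2\le\delta,\qquad\|W\|\lesssim1 .$$

Now let $\theta$ and $z$ be complex, with $|\theta|\le\theta_2$ and $|z-1|\le2\delta$. Transposes are taken without conjugation. If $\theta_2=\theta_2(\alpha)$ is small, then
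$$R^{-1}:=zI-\theta W+\theta(z-1)A\qquad\text{satisfies}\qquad\|R^{-1}-I\|\le\tfrac14+\theta_2(\|W\|+2)\le\tfrac12 .$$
Hence $|\theta\beta'R\beta|\le2\theta_2\delta<\delta$. By Rouché's theorem, the equation
$$z=S_{00}+\theta\beta'R\beta\tag{5.4}$$
has exactly one root in $|z-1|<2\delta$. This root is simple, hence analytic in $\theta$.

Let $x=(1,\theta\beta'RA^{1/2})'$. For real $\theta>0$ the root is real, and direct substitution gives $Sx=zD_\theta^{-1}x$. Moreover,
$$R^{-1}=\theta A^{1/2}\{z(I+\theta^{-1}A^{-1})-S_\perp\}A^{1/2}$$
is positive definite. Thus $z$ exceeds every eigenvalue of the lower right block of $D_\theta^{1/2}SD_\theta^{1/2}$. By interlacing, $z$ is the largest eigenvalue of the full matrix and is simple. Its eigenvector is proportional to $D_\theta^{-1/2}x$, so
$$\omega^2=\frac z{x'Sx},\qquad e^F=\frac{x'Sx}{x'x}.\tag{5.5}$$
Equation (5.4) also gives $z-S_{00}\asymp\theta\delta$.

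For complex $\theta$ we have
$$x'x=1+\theta^2\beta'RAR\beta,\qquad x'Sx-x'x=S_{00}-1+2\theta\beta'R\beta+\theta^2\beta'RWR\beta .$$
After decreasing $\theta_2$, these give $|x'x-1|\le1/8$ and $|x'Sx-x'x|\le2\delta$. The stated ranges of $z,\bar z,\omega$ follow. Furthermore, (5.5) extends $F$, $\omega$ and $\bar z=ze^{-F}$ analytically to $|\theta|<\theta_2$, with
$$|F|+|z-1|+|\bar z-1|\lesssim\delta,\qquad|\omega|\lesssim1 .$$
Cauchy's estimates give the upper bounds on all derivatives for $|\theta|\le\theta_2/2$. Finally,
$$F(0)=\log S_{00},\qquad\dot F(0)=2|\beta|^2/S_{00}^2\asymp\delta .$$
Since $|\ddot F|\lesssim\delta$, the remaining claims hold for a sufficiently small $\theta_1$. □

The last lemma separates components of very different scales. For a matrix $H$ with at least $m$ rows, let $H^\circ$ consist of its first $m$ rows. Principal components are computed from these rows, and scores are computed for all rows. Put
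$$\Lambda(H,B)=(H^{\circ\prime}H^\circ)^{-1}H^{\circ\prime}B^\circ .$$

**Lemma 5.5.** *Let the random matrices $H$ and $B$ have the same finite number of rows and a joint density, and let $H$ have $j<m$ columns. There are functions $(H_L,B_L)$ of $(H,B)$ whose law tends to that of $(H,B)$ in total variation as $L\to\infty$, and for which the following holds with probability tending to one. Up to signs, the first $j$ score sequences of $[LH,B]$ are those of $LH_L$, and the next is the first score sequence of $B_L-H_L\Lambda(H_L,B_L)$. For two such pairs with a joint density, the convergence is joint.*

*Proof.* Put $e=1/L$, and suppose that $H^\circ$ has full rank. Let $\Pi_e$ be the spectral projection of $[H^\circ,eB^\circ]'[H^\circ,eB^\circ]$ for its $j$ largest eigenvalues. These are separated from the others at $e=0$, so $\Pi_e$ is analytic in $(e,H,B)$ near $e=0$. The same holds for
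$$O_e=\{\Pi_e\Pi_0+(I-\Pi_e)(I-\Pi_0)\}\{I-(\Pi_e-\Pi_0)^2\}^{-1/2}.$$
This matrix is orthogonal and maps the range of $\Pi_0$ onto that of $\Pi_e$, and $O_0=I$; see Kato (1995, Sections I.4.6 and I.6.8).

Write $[H,eB]O_e=[H_L,e\tilde B]$. The second block vanishes at $e=0$, so $\tilde B$ is analytic too. By construction, $H_L^{\circ\prime}\tilde B^\circ=0$. At $e=0$ we have $H_L=H$, and the columns of $\tilde B-B$ are combinations of those of $H$. Orthogonality then forces $\tilde B=B-H\Lambda(H,B)$ at $e=0$.

Set $B_L=\tilde B+H_L\Lambda(H,B)$. Then $\Lambda(H_L,B_L)=\Lambda(H,B)$, which proves the claim about scores. Where the construction is undefined, put $(H_L,B_L)=(H,B)$.

The map $(H,B)\mapsto(H_L,B_L)$ tends to the identity in $C^1$ on compact subsets of an open set of full Lebesgue measure. On a closed ball in that set it is eventually injective, with Jacobian tending uniformly to one. The change of variables formula gives convergence in total variation for a continuous density supported in such a ball. Finite mixtures of these densities approximate any density in $L^1$. The same argument applies to a product of two such maps. □

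## 6 Proofs

Pinsker's inequality gives, for $\sigma_1^2,\sigma_2^2\in[1/2,2]$,
$$d_{TV}\big(N(\mu_1,\sigma_1^2I_k),N(\mu_2,\sigma_2^2I_k)\big)\lesssim|\mu_1-\mu_2|+\sqrt k\,|\sigma_1^2-\sigma_2^2|.\tag{6.1}$$

**Lemma 6.1.** *Let $\mathbf n$ be uniform on the unit sphere of $\mathbb R^k$ and independent of $\mathbf e\sim N(0,I_k)$. For $b\ge0$, the law of $\mathbf e+\sqrt{kb}\,\mathbf n$ is within $b/2$ of $N(0,(1+b)I_k)$ in total variation.*

*Proof.* Both laws are rotation invariant, so it suffices to compare squared lengths. These are noncentral chi-square with $k$ degrees of freedom. The noncentrality is $kb$ in the first case, and is distributed as $b\chi_k^2$ in the second.

A noncentral chi-square law with parameter $\lambda$ is that of $\chi^2_{k+2J}$, where $J$ is Poisson with mean $\lambda/2$. Also,
$$d_{TV}(\chi_j^2,\chi_{j+2}^2)=\tfrac12E|\chi_j^2/j-1|\le(2j)^{-1/2}.$$
Coupling the Poisson variables shows that parameters $\lambda_1,\lambda_2$ give laws at distance at most $|\lambda_1-\lambda_2|/(2\sqrt{2k})$. The claim follows from $E|\chi_k^2-k|\le\sqrt{2k}$. □

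We now construct the phantom break for one predictor score and one response score, in the setting of Lemma 5.4. Fix $0<\theta_0\le\theta_1/2$ and $0<\eta_0\le1/10$. Draw independent parameters
$$\theta\sim U[\theta_0,2\theta_0],\qquad\log\varsigma\sim U[0,1],\qquad\log(\eta/\eta_0)\sim U[0,1].$$
Given these, let $g_k\sim N(0,I_{d+1})$ and $e_k\sim N(0,1)$ be independent, with $g_1,\dots,g_m$ the rows of $G$. Put
$$B_k=\sqrt\varsigma\,D_\theta^{1/2}g_k,\qquad\xi_k=\eta g_{k,0}+\sqrt{1-\eta^2}\,e_k.\tag{6.2}$$
Let $\mathsf P_0$ be the law of $((\xi_k,\hat w'B_k)\colon k\ge1)$, averaged over the parameters.

Let $\mathcal N(Z,r)$ be the centered bivariate normal law with variances $1$ and $Z$ and correlation $r$. Define
$$Z=\varsigma z,\qquad r=\eta\omega\sqrt z,\qquad\bar Z=\varsigma\bar z,\qquad\bar r=\eta\omega/\sqrt{\bar z}.\tag{6.3}$$
On $\Omega$, both correlations are below $0.4$. To define $\mathsf P_1$, draw the parameters and an independent auxiliary $S$ conditioned on $\Omega$, and compute (6.3). Then generate independent pairs, the first $m$ from $\mathcal N(Z,r)$ and all later ones from $\mathcal N(\bar Z,\bar r)$. Thus $\mathsf P_0$ comes from stable models, whereas $\mathsf P_1$ comes from models with a real break.

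**Lemma 6.2.** *Under the conditions of Lemma 5.4, there is $c_1=c_1(\alpha)$ such that*
$$d_{TV}(\mathsf P_0,\mathsf P_1)\le\alpha+c_1\Big(\eta_0+\frac1{\theta_0\delta\sqrt m}\Big).$$

*Proof.* Conditioning on $\Omega$ changes $\mathsf P_0$ by at most $\alpha$. It then suffices to compare the two laws for each fixed $S\in\Omega$.

We use an intermediate law $Q(Z,r,\bar Z,\bar r)$. Under it, the calibration vectors in $\mathbb R^m$ are
$$\boldsymbol\zeta=\sqrt{mZ}\,\mathbf u,\qquad\boldsymbol\xi=\sqrt m\,r\,\mathbf u+\sqrt{1-r^2}\,\mathbf e,$$
where $\mathbf u$ is uniform on the unit sphere and $\mathbf e$ is an independent standard normal vector. The later pairs are independent of these and of each other, with law $\mathcal N(\bar Z,\bar r)$.

*Step 1: the stable model.* Condition also on the parameters, so that $\hat w$ is fixed. The later pairs then have exactly the law prescribed by $Q$.

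The calibration score vector is $\boldsymbol\zeta=\sqrt\varsigma\,GD_\theta^{1/2}\hat w$, with $|\boldsymbol\zeta|^2=mZ$. Let $\mathbf u=\boldsymbol\zeta/|\boldsymbol\zeta|$, and let $\mathbf y$ be column $0$ of $G$. Coordinate $0$ of the eigenvalue equation gives $\mathbf y'\mathbf u=\omega\sqrt{mz}$. Since $|\mathbf y|^2=mS_{00}$,
$$\boldsymbol\xi=\sqrt m\,r\,\mathbf u+\sqrt{m(\eta^2S_{00}-r^2)}\,\mathbf n+\sqrt{1-\eta^2}\,\mathbf e$$
for a unit vector $\mathbf n\perp\mathbf u$. Given $S$, the law of $G$ is invariant under orthogonal transformations of $\mathbb R^m$. Hence $(\mathbf u,\mathbf n)$ may be taken to be a uniform orthonormal pair, independent of $\mathbf e$.

Given $\mathbf u$, apply Lemma 6.1 in $\mathbf u^\perp$. At a cost $\lesssim\eta_0^2$, the component of $\boldsymbol\xi$ in that space becomes isotropic normal with variance
$$1-\eta^2+\frac m{m-1}(\eta^2S_{00}-r^2)=1-r^2+O(\eta_0^2m^{-1/2}).$$
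The one-dimensional component along $\mathbf u$ has variance $1-\eta^2=1-r^2+O(\eta_0^2)$. By (6.1), the conditional law of the whole sequence is within $O(\eta_0^2)$ of $Q(Z,r,\bar Z,\bar r)$.

*Step 2: the model with a break.* A sample of size $m$ from $\mathcal N(Z,r)$ can be written as
$$\boldsymbol\zeta=\sqrt{mZe^h}\,\mathbf u,\qquad\boldsymbol\xi=\sqrt m\,re^{h/2}\mathbf u+\sqrt{1-r^2}\,\mathbf e,$$
where $me^h\sim\chi_m^2$ is independent of $\mathbf u$, $\mathbf e$ and the parameters. We have
$$E|h|+E|e^{h/2}-1|\lesssim m^{-1/2}.$$
By (6.1), the model with a break is therefore within $O(\eta_0)$ of the average over $h$ of $Q(Ze^h,r,\bar Z,\bar r)$.

*Step 3: the prior absorbs $h$.* Since $\dot F\asymp\delta$, we may replace $(\theta,\varsigma,\eta)$ by the coordinates
$$f=F(\theta),\qquad l=(\log\bar Z,\log\bar r).$$
Their density is
$$\pi(f,l)=\pi_1(f)\,1\{l-\mu(f)\in[0,1]^2\},\qquad\mu=\big(\log\bar z,\ \log(\eta_0\omega/\sqrt{\bar z})\big).$$
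Here $\pi_1=1/(\theta_0\dot F)$ on the interval $F([\theta_0,2\theta_0])$, and $\pi_1=0$ elsewhere. By Lemma 5.4, the variation of $\pi_1$ over $\mathbb R$ is at most
$$2\sup\pi_1+\int_{\theta_0}^{2\theta_0}\frac{|\ddot F|}{\theta_0\dot F^2}\,d\theta\lesssim\frac1{\theta_0\delta},$$
and $|d\mu/df|\lesssim1/\delta$. Consequently, for every real $h$,
$$\iint|\pi(f+h,l)-\pi(f,l)|\,df\,dl\lesssim\frac{|h|}{\theta_0\delta}.\tag{6.4}$$

Write $Q_{f,l}$ for $Q(Z,r,\bar Z,\bar r)$. In the new coordinates, $Z=\bar Ze^f$ and $r=\bar r\sqrt{z\bar z}$. Lemma 5.4 gives $|\partial r/\partial f|\lesssim\eta_0$. If both $(f,l)$ and $(f+h,l)$ lie in the support of $\pi$, then (6.1) implies
$$d_{TV}\big(Q(Ze^h,r,\bar Z,\bar r),Q_{f+h,l}\big)\lesssim\eta_0\sqrt m\,|h|.$$
Also, $\iint\pi(f+h,l)Q_{f+h,l}\,df\,dl$ does not depend on $h$. By (6.4), the prior averages of $Q(Ze^h,r,\bar Z,\bar r)$ and $Q(Z,r,\bar Z,\bar r)$ are therefore at distance
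$$\lesssim|h|\Big(\eta_0\sqrt m+\frac1{\theta_0\delta}\Big).$$
Averaging over $h$ and adding the errors from Steps 1 and 2 completes the proof. □

**Proof of Theorem 2.1.** Use Lemma 5.2 with $(n_0,n,x)$ equal to $(0,m,x)$ and to $(m,2^im,x+i)$, $i\ge0$. For a suitable $x=x(\alpha)$, the intersection $\mathcal E$ of these events has probability at least $1-\alpha$.

Let $\phi,\psi$ be any of the pairs listed in Lemma 5.3. Given $\ell$, take the smallest $i\ge0$ with $2^im\ge\ell$. Since $a\lesssim\sqrt m\,\delta$, on $\mathcal E$ we have
$$\begin{aligned}|\mathcal Z_{(0,m]}(\phi,\psi)|&\lesssim m\delta,\\ |\mathcal Z_{(m,m+\ell]}(\phi,\psi)|&\lesssim m\delta\sqrt{2^i(x+i)}+m\delta^2(x+i)\lesssim\delta(m+\ell).\end{aligned}\tag{6.5}$$
The first bound shows that $\hat\lambda_i/\langle C\hat v_i,\hat v_i\rangle$ and $\hat\tau_j/\langle D\hat w_j,\hat w_j\rangle$ equal $1+O(\delta)$. For small $\delta$, (6.5) thus remains true for the pairs formed from $\tilde v_i$ and $\tilde w_j$. This proves both claims entry by entry. □

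**Proof of Theorem 3.1.** Let $M_0$ be a large constant, depending only on $p,q,\alpha$, to be chosen below. Fix orthonormal systems $(v_i)$ and $(w_j)$. The variables $\xi_{k,i}$ and $h_{k,j}$ are independent standard normal.

*Step 1: the case $m\delta^2\le M_0$.* Take
$$X_k=\sum_{i\le p}2^{-i}\xi_{k,i}v_i,\qquad Y_k=\sum_{j\le q}2^{q-j}h_{k,j}w_j+b_k\xi_{k,1}w_q .$$
Under $P_0$ let $b_k=0$. Under $P_1$ let $b_k=\alpha/\sqrt m$ before the change and $b_k=0$ from then on. Since $k^*\le\delta^{-2}\le m$, the Kullback–Leibler divergence between the laws of the full data is at most $\alpha^2$. Their total variation distance is therefore at most $\alpha$. The sample and population spans agree almost surely, and
$$\hat\kappa=\kappa\ge\frac\alpha{\sqrt{2m}}\ge\frac{\alpha\delta}{\sqrt{2M_0}}.$$
The remaining requirements are immediate.

*Step 2: the models for $m\delta^2>M_0$.* Put $m_0=m-q+1$. For large $M_0$ we have $m_0\ge m/2$, and the series in (2.2) is at least $m\delta/2$. Truncate that series and multiply it by a constant at most one. This gives positive, nonincreasing numbers
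$$a_k\le\frac{s_k}{1-s_k+\delta},\qquad k\le d,$$
that satisfy (5.3) with $m_0$ in place of $m$. We use Lemmas 5.4 and 6.2 with $m_0$ and $\alpha/2$.

For a large number $L$, define
$$X_k=L\sum_{i\le p}2^{-i}\xi_{k,i}v_i+\xi_{k,p+1}v_{p+1},\qquad Y_k=L\sum_{j<q}2^{-j}h_{k,j}w_j+\sum_{j\ge0}B_{k,j}w_{q+j}.$$

Under the null, $(\xi_{k,1},B_k)$ has the law (6.2) and is independent of the other variables. By Gaussian regression on $\xi_{k,1}$, this is a model of the form (1.1) with a constant operator and independent errors.

Under the alternative, draw (6.3) as for $\mathsf P_1$, and let $B_k$ have the single coordinate
$$B_{k,0}=b_1\xi_{k,1}+b_2\xi_{k,p+1}+\tfrac12\sqrt\varsigma\,h_{k,q}.$$
Before the change, take
$$b_1=r\sqrt Z,\qquad b_2=\{Z(1-r^2)-\varsigma/4\}^{1/2}.$$
From the change on, use the values $\bar b_1,\bar b_2$ given by the same formulas with $\bar Z,\bar r$. The quantities in braces exceed $1/10$. Only the operator changes, and the law of $(\xi_{k,1},B_{k,0})$ passes from $\mathcal N(Z,r)$ to $\mathcal N(\bar Z,\bar r)$.

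Suppose that $\theta_0\delta\sqrt m$ is large. Lemma 5.4 then gives $z-1\asymp\theta_0\delta$, and hence
$$\frac{b_1-\bar b_1}{\sqrt Z}=\frac{\eta\omega(z-1)}{\sqrt z}\asymp\eta_0\theta_0\delta,\qquad|Z-\bar Z|+|r-\bar r|+|b_2-\bar b_2|\lesssim\theta_0\delta.\tag{6.6}$$
For small $\theta_0$, Assumption 3.1 follows with $K=2$. We also have $s_1>0$ and
$$\frac{\theta a_k}{1+\theta a_k}\le\frac{s_k}{1+\delta}<1.$$
Thus Assumption 2.2 and the stated eigenvalue inequalities hold for large $L$, uniformly in the parameters.

*Step 3: comparison of the score laws.* Keep the first $m+n$ observations. Let $\Xi=(2^{-i}\xi_{k,i})_{i\le p}$ and $H=(2^{-j}h_{k,j})_{j<q}$, and let $B$ have rows $B_k'$. Apply Lemma 5.5 jointly to predictor and response; for $q=1$ the response needs no reduction. By dominated convergence, the lemma also applies after averaging over the parameters.

As $L\to\infty$, up to $o(1)$ in total variation, the scores are then those of $L\Xi$ and $LH$, together with
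$$\{B-H\Lambda(H,B)\}\hat w=B\hat w-H\Lambda(H,B\hat w).$$
Here $\hat w$ is the leading principal direction of the residuals of $B^\circ$ on $H^\circ$, and $\hat w=1$ under the alternative. In both models, the scores are thus the same function of $(\Xi,H,B\hat w)$ and the random signs. The matrix $H$ and the last $p-1$ columns of $\Xi$ have the same law in both models and are independent of the pairs $(\xi_{k,1},B_k)$.

Given $H$, multiply the $m$ calibration rows of these pairs by an orthogonal matrix whose first $m_0$ rows are orthogonal to the columns of $H^\circ$. This invertible operation preserves their Gaussian law. Now $\hat w$ is the leading principal direction of the first $m_0$ transformed rows of $B$, and the other $q-1$ rows act as further out-of-sample observations.

Under the null we have obtained an initial segment of $\mathsf P_0$. Under the alternative we have an initial segment of $\mathsf P_1$, except that at most $k^*+q-2$ pairs have law $\mathcal N(Z,r)$ instead of $\mathcal N(\bar Z,\bar r)$. By (6.6) and Pinsker's inequality, this discrepancy costs $\lesssim\sqrt{k^*+q}\,\theta_0\delta\lesssim\theta_0$.

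By Lemma 6.2, the averaged score laws are therefore at distance at most
$$\frac\alpha2+c_2\Big(\eta_0+\theta_0+\frac1{\theta_0\sqrt{M_0}}\Big)+o(1),\qquad L\to\infty,$$
where $c_2$ depends only on $p,q,\alpha$. Choose $\eta_0$ and $\theta_0$ small, then $M_0$ large, and finally $L$ large, so that the distance is at most $\alpha$. The average of $P_1(T\le n)$ then exceeds that of $P_0(T\le n)$ by at most $\alpha$. Some pair of individual models must satisfy the same inequality.

*Step 4: the size of the change.* By (6.6),
$$\kappa=(b_1-\bar b_1)/\sqrt Z\ge2c\delta$$
with $c=c(p,q,\alpha)>0$. Under the alternative the response has rank $q$, so its sample span contains $w_q$ almost surely. Let $v$ be the projection of $v_1$ onto the sample predictor span. As $L\to\infty$ we have $v\to v_1$ almost surely, and so the ratio defining $\hat\kappa$, evaluated at $(v,w_q)$, tends to $\kappa$. The convergence is uniform in the parameters, because the predictors do not depend on them and the coefficients are bounded. Hence $P_1(\hat\kappa\ge c\delta)\ge1-\alpha$ for all these alternatives once $L$ is large. □

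**Proof of Theorem 3.2.** The event $\mathcal E$ and the bounds (6.5) concern the stationary sequence $(X_k,\varepsilon_k)$, so they are available under both hypotheses. They include the pairs $(\Delta'\tilde w_j,0)$. Let $\hat\Delta$ be the $q\times p$ matrix with entries $\langle\Delta C\tilde v_i,\tilde w_j\rangle$.

A sum over $(m+k^*-1,m+\ell]$ is a difference of two sums starting at $m+1$. Thus there is $c_0=c_0(p,q,K,\alpha)$ such that, on $\mathcal E$,
$$\Big\|\Gamma_{m,m+\ell}-\frac\ell m\Gamma_{0,m}-(\ell-k^*+1)_+\hat\Delta\Big\|\le c_0\delta(m+\ell),\qquad\ell\ge1.\tag{6.7}$$
Under $H_0$ we have $\hat\Delta=0$, so no alarm occurs on $\mathcal E$.

By (6.5), the matrices $(\langle C\tilde v_i,\tilde v_j\rangle)$ and $(\langle D\tilde w_i,\tilde w_j\rangle)$ equal $I+O(\delta)$. For small $\delta$ this gives $\hat\kappa\le2\|\hat\Delta\|$. Suppose that $k^*\le m$ and $\hat\kappa\ge13c_0\delta$. By (6.7), on $\mathcal E$ the detector at $\ell=2m$ is at least
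$$m\hat\kappa/2-3c_0\delta m>3c_0\delta m,$$
and hence $T^\circ\le2m$. □

**Proof of Proposition 4.1.** Work in $\mathbb R^d$, and put
$$A_m=\frac1{\sqrt m}\sum_{k=1}^mX_ke_k',\qquad\tilde A_m=\frac1{\sqrt m}\sum_{k=m+1}^{2m}X_ke_k',\qquad B_m=\frac1{\sqrt m}\sum_{k=1}^m(e_ke_k'-I).$$
By the martingale central limit theorem, these converge jointly to independent matrices $A,\tilde A,B$. The first two have independent standard normal entries, and $B$ is a GOE matrix.

From (4.1) and $\hat D-\hat C=O_P(1/m)$ we obtain
$$\sqrt{m(1-\rho^2)}\,(\hat C-I)=\rho(A_m+A_m')+\sqrt{1-\rho^2}\,B_m+o_P(1),$$
and the same relation for $\hat D$. The limit is a positive multiple of the GOE matrix
$$G_0=\frac{\rho(A+A')+\sqrt{1-\rho^2}\,B}{\sqrt{1+\rho^2}},$$
whose largest eigenvalue is almost surely simple. Therefore $\hat w_1-\hat v_1=o_P(1)$. Moreover, $\hat v_1\hat v_1'$ converges, jointly with the matrices above, to $vv'$, where $v$ is a leading unit eigenvector of $G_0$.

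In each of the two periods, the sample covariance of the predictors is $I+O_P(m^{-1/2})$. The component of $\hat w_1$ orthogonal to $\hat v_1$ is $o_P(1)$. It follows that
$$\sqrt m\,\big(\hat\beta_m-\rho\langle\hat v_1,\hat w_1\rangle\big)=\sqrt{1-\rho^2}\;\hat v_1'A_m\hat v_1+o_P(1),$$
and likewise for $\tilde\beta_m$ with $\tilde A_m$. The required limit is thus $v'Av-v'\tilde Av$.

Gaussian regression gives
$$\frac{A+A'}2=\frac\rho{\sqrt{1+\rho^2}}\,G_0+\sqrt{\frac{1-\rho^2}{2(1+\rho^2)}}\,G_1,$$
where $G_1$ is a GOE matrix independent of $G_0$. Given $G_0$, the limit is therefore normal with mean $\rho\mu_d/\sqrt{1+\rho^2}$ and variance $(1-\rho^2)/(1+\rho^2)+1=2/(1+\rho^2)$. □
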